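\documentclass[11pt, a4paper, oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\prob}{\mathscr P}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\eeta}{\boldsymbol\eta}
\newcommand{\NN}{\boldsymbol N}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathscr L}
\newcommand{\cQ}{\mathscr Q}
\newcommand{\cJ}{\mathscr J}
\newcommand{\cC}{\mathscr C}
\newcommand{\cF}{\mathscr F}
\newcommand{\cA}{\mathcal A}
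\newcommand{\KL}{\mathrm{KL}}

\title[Simultaneous aggregation and generic chaining]{The cost of simultaneous aggregation and the sharp asymptotic constant in generic chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine to first order the value of the simultaneous aggregation problem for agents that start in the unit ball of $\R^d$, reach the origin in free time with speed at most one, and pay $(|\log r|/\theta)^\theta$ per unit time while their multiplicity is $r$, where $0<\theta\le1$. Up to a factor $1+\eps$ and an additive constant independent of $d$, the value equals that of a static clustering problem. For $\theta=1$ and the uniform initial measure it is asymptotic to $\sqrt\pi\,d$. For $\theta=1/2$ it lies, with the same errors, between once and twice the maximal correlation of the initial measure with a standard Gaussian vector, and both factors are optimal. We deduce a sharp form of the majorizing measure theorem. For sets whose Gaussian width is large compared with their radius, generic chaining with arbitrarily close levels and free intermediate points loses asymptotically a factor of exactly $2$ in the worst case.
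\end{abstract}

\maketitle

\section{Introduction}

Bonafini, Cavagnari and Marigonda \cite{BCM} proposed a control problem in which the running cost of an agent decreases with its \emph{multiplicity}, the mass that occupies the same point at the same time (cf. \cite{BF,BBS} for related models of branched transport). They proved the existence of minimizers and a Dynamic Programming Principle. They also solved one example, where two groups of agents reach a common target with speed at most one, under the weight $|\log r|$. These results leave open how much it costs to aggregate a general population, and which features of the population govern this cost.

We answer this to first order, uniformly in the dimension, for the dynamics of that example and the weights $\psi(r)=(|\log r|/\theta)^\theta$, $0<\theta\le1$. Let $V(\mu)$ be the least cost of bringing a measure $\mu$ on the unit ball of $\R^d$ to the origin in free time. Imposing a horizon $T>1$ changes it by a factor at most $T/(T-1)$. We show that $V(\mu)$ agrees, up to a factor $1+\eps$ and an additive constant depending only on $\eps$ and $\theta$, with
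\begin{equation}\label{eq:introQ}
\inf_{\cA}\ \frac12\int_0^\infty\sum_{A\in\cA_t}\mu(A)\left[\frac{\operatorname{Var}\mu(\,\cdot\,|A)}{t^2}+\psi(\mu(A))^2\right]\d t .
\end{equation}
The infimum is over nested families of partitions, and no trajectory appears in it. This allows us to compute the asymptotic cost of the uniform measure as $d\to\infty$. For the weight $|\log r|$ it is $\sqrt\pi\,d$.

For $\psi(r)=\sqrt{2|\log r|}$, the value is governed by a single optimal transport problem. Let $\cF(\mu)$ be the largest value of $\E\langle X,G\rangle$ over couplings of $X\sim\mu$ with a standard Gaussian vector $G$. We prove that
\begin{equation}\label{eq:introF}
\cF(\mu)\le V(\mu)\le(2+\eps)\cF(\mu)+C_\eps ,
\end{equation}
and that neither the factor $1$ nor the factor $2$ can be improved.

Read backwards in time, an aggregating population is a chaining scheme for a Gaussian process. Talagrand's majorizing measure theorem \cite{Tal87,Tal21} says that the best such scheme gives the expected supremum up to a universal factor. From \eqref{eq:introF} we obtain the optimal factor, for sets of large width relative to their radius and for chains with arbitrarily close levels whose intermediate points need not belong to the set. It is $2$, and the Euclidean ball is extremal.

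The functional $\cF$ is due to Fernique \cite{Fer}, and it was characterized up to universal factors in \cite[\S4]{Tal87} (cf. \cite{vH}). Recent proofs of the majorizing measure theorem use codes \cite{CR}, a rate--distortion integral \cite{Liu}, or Bayesian estimation \cite{Zad,PZ}. Explicit constants for the rate--distortion integral and the integrated Bayes risk are given in \cite{Liu,Zad,IE}. Those quantities are compared with actual chains only up to further factors, and we know of no earlier sharp constant for chaining itself. For $\theta=1/2$, \eqref{eq:introQ} is a nested and deterministic counterpart of an integral used by Liu \cite{Liu}. In information theory, nested descriptions of this kind are called successive refinements \cite{EC}.

The main new ingredient in \eqref{eq:introF} is a strong concavity inequality for $\cF$ at subgaussian measures (Lemma \ref{lem:concave}). We apply it along an iterated rate--distortion decomposition, which we turn into partitions by the method of Li and El Gamal \cite{LEG}. Because of the additive constants, our estimates are precise when the value is large, which requires a large dimension. We do not treat the general dynamics and Lagrangians of \cite{BCM}. The main results are Theorems \ref{thm:static}, \ref{thm:ball}, \ref{thm:gauss} and \ref{thm:chaining}.

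\section{Preliminaries and settings}

Let $B$ be the closed unit ball of $\R^d$, and endow $\prob(B)$ with the narrow topology. We write $\bar\nu$ for the barycenter of $\nu$, $H$ for Shannon entropy and $\KL(\sigma|\nu)$ for relative entropy, with natural logarithms. Fix $\theta\in(0,1]$ and set
\[
f(u):=(u/\theta)^\theta,\qquad \psi(r):=f(|\log r|),\qquad \psi(0):=+\infty .
\]
The function $f$ is subadditive and $f(u)\le1+u$.

\begin{definition}[Cost and value function]
For $\mu\in\prob(B)$ and $T>1$, let $\boldsymbol S_T(\mu)$ be the set of laws $\eeta$ of random $1$-Lipschitz curves $\gamma:[0,T]\to\R^d$ with $\gamma(0)\sim\mu$ and $\gamma(T)=0$. Denoting by $\mu_t$ the law of $\gamma(t)$, put
\begin{gather*}
\Psi(\nu):=\int\psi(\nu(\{x\}))\d\nu(x),\qquad \cL(\eeta):=\int_0^T\Psi(\mu_t)\d t,\\
V_T(\mu):=\inf_{\eeta\in\boldsymbol S_T(\mu)}\cL(\eeta),\qquad V(\mu):=\inf_{T>1}V_T(\mu).
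\end{gather*}
\end{definition}

This is problem (P) of \cite{BCM} with $F\equiv B$, $L\equiv1$ and a Dirac target, as in Example 2.4 there. Any compactly supported initial measure and any Dirac target reduce to this case by a translation and a dilation of space and time.

\begin{definition}[Hierarchies]
A \emph{hierarchy} is a family $\cA=(\cA_t)_{t>0}$ of countable Borel partitions of $B$ such that $\cA_s$ refines $\cA_t$ for $s<t$. For $X\sim\mu$, let $\cA_t(X)$ be the cell containing $X$, and set
\begin{gather*}
D(t):=\E\big|X-\E[X|\cA_t]\big|^2,\qquad \iota_t:=-\log\mu(\cA_t(X)),\\
\cJ(\cA):=\frac12\int_0^\infty\left(\frac{D(t)}{t^2}+\E f(\iota_t)^2\right)\d t,\qquad \cQ(\mu):=\inf_\cA\cJ(\cA).
\end{gather*}
Thus $\cQ(\mu)$ is the quantity \eqref{eq:introQ}.
\end{definition}

\begin{definition}[Chains]\label{def:chains}
Let $\lambda\in(1,2]$ and $a_n:=f(\lambda^n)$. A sequence $\NN=(N_n)_{n\ge0}$ of finite subsets of $B$ containing $0$ is \emph{admissible} if $N_0=\{0\}$ and $\log|N_n|\le\lambda^n$. A \emph{chain} is a sequence of points $y_n\in N_n$, and its cost is $\sum_{n\ge1}a_n|y_n-y_{n-1}|$. Let $c_{\NN}(x)\in[0,+\infty]$ be the infimum of the costs of the chains converging to $x$. For $\mu\in\prob(B)$ and non-empty compact $K\subseteq B$, set
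\[
\cC_\lambda(\mu):=\inf_{\NN}\int c_{\NN}\d\mu,\qquad \cC^*_\lambda(K):=\inf_{\NN}\,\sup_{x\in K}c_{\NN}(x).
\]
\end{definition}

The cost is l.s.c. on the compact space $\prod_nN_n$. A chain of cost $c<\infty$ has a limit $x$, with
\begin{equation}\label{eq:tail}
|y_n-x|\le c/a_n,
\end{equation}
so the limit depends continuously on the chain in each sublevel set of the cost. Hence $c_{\NN}$ is l.s.c., and if $c_{\NN}(x)<\infty$ the optimal chains for $x$ form a non-empty compact set. The same holds if chains are restricted to a closed subset of $\prod_nN_n$.

\begin{definition}[Fernique's functional and Gaussian width]
With $G\sim\mathcal N(0,I_d)$, set
\[
\cF(\mu):=\max_{X\sim\mu}\E\langle X,G\rangle,\qquad w(K):=\E\max_{x\in K}\langle x,G\rangle,
\]
where the first maximum is over all couplings of $X$ and $G$.
\end{definition}

Since $2\cF(\mu)=\int|x|^2\d\mu+d-W_2^2(\mu,\mathcal N(0,I_d))$, the functional $\cF$ is continuous on $\prob(B)$. Moreover $w(K)=\max_{\mu\in\prob(K)}\cF(\mu)$.

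We write $A\preceq A'$ if for every $\eps>0$ there is a constant $C$, depending only on $\eps$, $\theta$ and (when present) $\lambda$, such that $A\le(1+\eps)A'+C$ \emph{for every dimension and every $\mu$ or $K$}. This relation is transitive. In the proofs, $q\in(1,2]$ is a parameter to be taken close to $1$, and $C$ denotes constants depending only on $q,\theta,\lambda$.

\begin{lemma}\label{lem:horizon}
Let $T>1$. If $\mu_t$ are the marginals of any random $1$-Lipschitz curve on $[0,T-1]$ with $\mu_0=\mu\in\prob(B)$, then
\[
V_T(\mu)\le\frac T{T-1}\int_0^{T-1}\Psi(\mu_t)\d t .
\]
In particular $V\le V_T\le\frac T{T-1}V$. Moreover, $V_T$ is l.s.c. on $\prob(B)$.
\end{lemma}

\begin{proof}
Push-forwards do not decrease multiplicities, so they do not increase $\Psi$. Projecting onto $B$, we may thus assume that the curves stay in $B$. Choose $s\in[0,T-1]$ such that $\Psi(\mu_s)$ does not exceed its average over this interval, and for $t\ge s$ replace $\gamma(t)$ by $(1+s-t)_+\gamma(s)$. This proves the first bound. The comparison with $V$ follows because admissible curves can be prolonged by resting at the origin, and $\Psi(\delta_0)=0$.

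The map $(x,\nu)\mapsto\nu(\{x\})$ is u.s.c., so $\Psi$ is l.s.c. (cf. Corollary 3.2 and Proposition 3.3 in \cite{BCM}). By Fatou's lemma $\cL$ is l.s.c. The last claim follows since the $1$-Lipschitz curves ending at the origin form a compact set.
\end{proof}

For a discrete random variable $Y$ with mass function $p_Y$, write $\iota(Y):=-\log p_Y(Y)$.

\begin{lemma}\label{lem:info}
Let $Y,Z$ be discrete random variables, and let $\varrho$ be a positive function on the values of $Z$ with $\sum_z\varrho(z)\le1$. Then
\[
\iota(Y,Z)\le\iota(Y)-\log\varrho(Z)+\xi
\]
for a random variable $\xi\ge0$ with $\P(\xi>u)\le e^{-u}$ for all $u\ge0$.
\end{lemma}

\begin{proof}
Apply Markov's inequality to $p_Y(Y)\varrho(Z)/p_{(Y,Z)}(Y,Z)$, whose mean is at most $1$.
\end{proof}

\begin{example}\label{example}
Let $\theta=1/2$. If $\mu$ is uniform on an orthonormal basis $e_1,\dots,e_d$, straight trajectories give $V(\mu)\le\sqrt{2\log d}$, while $\cF(\mu)=\E\max_iG_i\sim\sqrt{2\log d}$.

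If instead $\mu=(1-p)\delta_0+p\delta_{e_1}$, the two groups cannot meet before time $1/2$. As $p\to0$ we get $V(\mu)\ge\frac12(1-p)\psi(1-p)\sim\sqrt{p/2}$, while $\cF(\mu)=O(p\sqrt{|\log p|})$. So the additive term in \eqref{eq:introF} cannot be removed.
\end{example}

\section{A static formula for the value function}\label{sec:static}

We convert hierarchies into trajectories, trajectories into chains, and chains into hierarchies. As in the Maupertuis principle, the link is the inequality $|v|\psi\le\frac12(|v|^2+\psi^2)$, which becomes an equality after a change of time. Different agents need different changes of time, which would destroy simultaneity. We therefore round all departure times to grids, so that each group splits into a controlled number of subgroups.

\begin{proposition}\label{prop:VQ}
$V(\mu)\preceq\cQ(\mu)$.
\end{proposition}

\begin{proof}
Let $\cJ(\cA)<\infty$, so that $D(0^+)=0$. For $k\ge0$ set $t_k:=q^{1-k}$ and $\delta_k:=t_k-t_{k+1}$, and note that $\sum_{k\ge1}\delta_k=1$. Let $M_0:=0$ and $M_k:=\E[X|\cA_{t_k}]$ for $k\ge1$. The increments $\Delta_k:=M_k-M_{k-1}$ are orthogonal in $L^2$ and sum to $X$. Define
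\[
v_k:=\sum_{j=1}^k\frac{\Delta_j}{t_j},\qquad z_k:=\sum_{j=1}^k\delta_jv_j=M_k-t_{k+1}v_k .
\]
By orthogonality and the monotonicity of $D(t)$ and $\iota_t$,
\begin{align*}
A_1:=\sum_{k\ge1}\delta_k\E|v_k|^2&=\sum_{j\ge1}\frac{\E|\Delta_j|^2}{t_j}
=\E|X|^2+\sum_{k\ge1}D(t_k)\Big(\frac1{t_{k+1}}-\frac1{t_k}\Big)\\
&\le1+q\int_0^\infty\frac{D(t)}{t^2}\d t,\\
A_2:=\sum_{k\ge1}\delta_k\E f(\iota_{t_k})^2&\le\int_0^\infty\E f(\iota_t)^2\d t .
\end{align*}
Hence $A_1+A_2\le1+2q\cJ(\cA)$. In particular $\sum_k\delta_k|v_k|<\infty$ a.s. Since $\E|t_{k+1}v_k|^2\le t_{k+1}A_1\to0$, we have $z_k\to X$ a.s.

For $k\ge0$, let $\tau_k$ be the least multiple of $\delta_k$ not smaller than $\sum_{j>k}\delta_j(|v_j|+1)$. Then $\tau_k\to0$ and, for $k\ge1$,
\[
|z_k-z_{k-1}|=\delta_k|v_k|\le\tau_{k-1}-\tau_k\le\delta_k(|v_k|+3).
\]
Let $\gamma$ leave $z_k$ at time $\tau_k$, go straight to $z_{k-1}$ at unit speed, and wait there until $\tau_{k-1}$. After $\tau_0$ it rests at $z_0=0$. With $\gamma(0):=X$, this is a $1$-Lipschitz curve.

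Take $T:=q/(q-1)$. The variable $Z_k:=(\tau_k\wedge T,\tau_{k-1}\wedge T)$ has at most $(T/\delta_k+2)^2\le e^{Ck}$ values. For $t<T$, the pair $(\cA_{t_k}(X),Z_k)$ determines whether $\tau_k\le t<\tau_{k-1}$, and in that case it also determines $\gamma(t)$. On this event, Lemma \ref{lem:info} gives
\[
\psi\big(\mu_t(\{\gamma(t)\})\big)\le f\big(\iota(\cA_{t_k}(X),Z_k)\big)\le f(\iota_{t_k})+\zeta_k,
\]
where $\zeta_k\ge0$ does not depend on $t$ and $\E\zeta_k^2\le Ck^2$. The event $\{\tau_0\le t\}$ contributes at most $\sup_{0<r\le1}r\psi(r)\le C$ to $\Psi(\mu_t)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int_0^{T-1}\Psi(\mu_t)\d t&\le\sum_{k\ge1}\delta_k\,\E\big[(|v_k|+3)(f(\iota_{t_k})+\zeta_k)\big]+C\\
&\le(\sqrt{A_1}+3)(\sqrt{A_2}+C)+C\le\frac q2(A_1+A_2)+C .
\end{align*}
Lemma \ref{lem:horizon} now yields $V(\mu)\le q^3\cJ(\cA)+C$.
\end{proof}

\begin{proposition}\label{prop:CV}
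$\cC_\lambda(\mu)\preceq\lambda^\theta V(\mu)$.
\end{proposition}

\begin{proof}
Assume $V(\mu)<\infty$ and let $T:=q/(q-1)$. By Lemma \ref{lem:horizon} and projection onto $B$, there is $\eeta\in\boldsymbol S_T(\mu)$, carried by curves in $B$, with $\cL(\eeta)\le qV(\mu)+1$. Put $u_n:=\lambda^n/q$ and
\[
O_n:=\{y\in B:\ \mu_t(\{y\})\ge e^{-u_n}\text{ for some }t\in[0,T]\}.
\]
If $|t-t'|\le4^{-n}<|y-y'|$, the events $\{\gamma(t)=y\}$ and $\{\gamma(t')=y'\}$ are disjoint. So a subset of $O_n$ with mutual distances greater than $4^{-n}$ has at most $(4^nT+1)e^{u_n}$ points. For $n>n_0$, let $N_n$ consist of a maximal such subset and the origin. For $n\le n_0$, let $N_n:=\{0\}$. This sequence is admissible for a suitable $n_0=n_0(q,\lambda)$.

Given $\gamma$, set $R(t):=-\log\mu_t(\{\gamma(t)\})$ and $\sigma_n:=\inf\{t:R(t)\le u_n\}$. We have $R(T)=0$, and almost surely $R(t)<\infty$ for a.e. $t$. Hence $\sigma_n\le T$ and $\sigma_n\downarrow0$. Since $\gamma(\sigma_n)\in\overline{O_n}$, for $n>n_0$ there is $y_n\in N_n$ within $4^{-n}$ of $\gamma(\sigma_n)$. With $y_n:=0$ for $n\le n_0$, we obtain a chain converging to $\gamma(0)$. For $t<\sigma_{n-1}$ we have $R(t)>u_{n-1}$, and therefore $a_n\le q\lambda^\theta f(R(t))$. As $a_n\le2^{n+1}$,
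\[
c_{\NN}(\gamma(0))\le\sum_{n\ge1}a_n(\sigma_{n-1}-\sigma_n)+C\le q\lambda^\theta\int_0^Tf(R(t))\d t+C .
\]
It remains to integrate with respect to $\eeta$.
\end{proof}

\begin{proposition}\label{prop:QC}
$\cQ(\mu)\preceq\cC_\lambda(\mu)$.
\end{proposition}

\begin{proof}
Let $\NN$ be admissible with $I:=\int c_{\NN}\d\mu<\infty$.

\emph{Step 1: optimal chains can be taken in a tree.}
For $y\in N_n$, $n\ge1$, let $\pi_n(y)\in N_{n-1}$ be the predecessor of $y$ in some cheapest finite chain $y_0,\dots,y_n=y$. Following predecessors from $y$ then gives a cheapest finite chain. Call a chain a \emph{branch} if $y_{n-1}=\pi_n(y_n)$ for all $n\ge1$. An optimal chain for $x$ stays optimal when $y_0,\dots,y_{n-1}$ are replaced by the successive predecessors of $y_n$. By compactness, every $x$ with $c_{\NN}(x)<\infty$ has an optimal chain that is a branch.

By the observations after Definition \ref{def:chains}, the set of such $x$ having an optimal branch through a given point of $N_n$ is Borel. Ordering each $N_n$ and taking the lexicographically first optimal branch, we obtain Borel maps $y_n=y_n(x)$.

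\emph{Step 2: the hierarchy.}
Let $\ell_n:=|y_n-y_{n-1}|\le2$. For $n\ge1$, let $\tau_n$ be the least multiple of $8^{-n}$ not smaller than $\sum_{j\ge n}(\ell_j/a_j+8^{-j})$. Then $\tau_1\le C$, $\tau_n\to0$, and
\begin{equation}\label{eq:gaps}
\ell_n/a_n<\tau_n-\tau_{n+1}\le\ell_n/a_n+2\cdot8^{-n}.
\end{equation}
Put $\tau_0:=\infty$, and let $n(t)$ be the index $n$ with $\tau_{n+1}\le t<\tau_n$. Define the label
\[
Z_t:=(n,y_n,\tau_1,\dots,\tau_{n+1})\quad\text{if }n=n(t)\ge1,
\]
and $Z_t:=0$ if $n(t)=0$ or $c_{\NN}(x)=\infty$. Since $(y_n)$ is a branch, $Z_t$ determines $Z_{t'}$ for all $t'>t$. The partitions $\cA_t$ generated by $Z_t$ therefore form a hierarchy.

There are at most $\exp(\lambda^n+Cn^2)$ labels of index $n$. Give each of them the weight $2^{-n-1}\exp(-\lambda^n-Cn^2)$. Lemma \ref{lem:info}, with $Y$ constant, gives $\iota_t\le q\lambda^{n(t)}+C+\xi_t$, and hence $\E f(\iota_t)^2\le q^3\E a_{n(t)}^2+C$. Since $\cA_t$ is trivial for $t\ge C$, \eqref{eq:gaps} implies
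\begin{equation}\label{eq:potential}
\int_0^\infty\E f(\iota_t)^2\d t\le q^3\,\E\sum_{n\ge1}a_n^2(\tau_n-\tau_{n+1})+C\le q^3I+C .
\end{equation}

\emph{Step 3: the variance term.}
Let $z$ be the curve with $z(0)=X$ and $z(\tau_{n+1})=y_n$ for $n\ge0$, affine between these times and zero after $\tau_1$. By \eqref{eq:gaps}, $\E\int_0^\infty|\dot z|^2\d s\le I$. Both $z(s)$ and its right derivative $\dot z(s)$ are $\cA_s$-measurable. In particular $D(t)\le\E|X-z(t)|^2\le tI$, so $D(0^+)=0$.

For $k\in\mathbb Z$ set $t_k:=q^{-k}$ and $\Pi_k:=\E[\,\cdot\,|\cA_{t_{k+1}}]-\E[\,\cdot\,|\cA_{t_k}]$. These are mutually orthogonal projections of $L^2(\mu;\R^d)$, and $\Pi_k\dot z(s)=0$ for $s\ge t_k$. From $X=-\int_0^\infty\dot z\d s$ we get
\[
\|\Pi_kX\|^2\le t_k\int_0^\infty\|\Pi_k\dot z(s)\|^2\d s .
\]
As $D(t_k)=\sum_{j\ge k}\|\Pi_jX\|^2$, Bessel's inequality gives
\[
\int_0^\infty\frac{D(t)}{t^2}\d t\le\sum_kD(t_k)\Big(\frac1{t_{k+1}}-\frac1{t_k}\Big)=\sum_j\frac{\|\Pi_jX\|^2}{t_{j+1}}\le qI .
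\]
Together with \eqref{eq:potential}, this shows that $\cJ(\cA)\le q^3I+C$.
\end{proof}

\begin{theorem}[Static formula]\label{thm:static}
Let $0<\theta\le1$. For every $\eps>0$ there is $C=C(\eps,\theta)$ such that, for all $d$ and all $\mu\in\prob(B)$,
\[
V(\mu)\le(1+\eps)\cQ(\mu)+C,\qquad\cQ(\mu)\le(1+\eps)V(\mu)+C .
\]
Moreover, $V(\mu)\preceq\cC_\lambda(\mu)\preceq\lambda^\theta V(\mu)$ for every $\lambda\in(1,2]$.
\end{theorem}

\begin{proof}
The three propositions give $V\preceq\cQ\preceq\cC_\lambda\preceq\lambda^\theta V$. For the second inequality of the statement, choose $\lambda$ close to $1$ in terms of $\eps$.
\end{proof}

\section{The uniform population in high dimension}\label{sec:ball}

We use Rogers' covering theorem \cite{Rog}: for $d\ge9$ and $R>1$, a ball of radius $R$ in $\R^d$ can be covered by at most $c\,d^{5/2}R^d$ unit balls, where $c$ is an absolute constant.

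\begin{theorem}[Cost of the ball]\label{thm:ball}
Let $0<\theta\le1$, and let $\upsilon_d$ be the uniform probability measure on $B\subset\R^d$. Then
\[
\lim_{d\to\infty}\frac{V(\upsilon_d)}{d^\theta}=\lim_{d\to\infty}\ \sup_{\mu\in\prob(B)}\frac{V(\mu)}{d^\theta}=c_\theta:=\frac12\int_0^\infty g(s)\d s,
\]
where $g(s):=\min_{r\ge0}\{e^{-2r}s^{-2}+f(r)^2\}$. For $\theta\ge1/2$ one has $c_\theta=2\theta^{1/2-\theta}\,\Gamma(\theta+\frac12)$. In particular $c_{1/2}=2$ and $c_1=\sqrt\pi$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:static} we may replace $V$ by $\cQ$. Among sets of given volume, balls have the least variance. So a cell with $\upsilon_d(A)=e^{-dr}$ has variance at least $\frac d{d+2}e^{-2r}$. Substituting $s=d^\theta t$, we find
\[
\cQ(\upsilon_d)\ge\frac d{d+2}\cdot\frac12\int_0^\infty\min_{r\ge0}\Big\{\frac{e^{-2r}}{t^2}+d^{2\theta}f(r)^2\Big\}\d t=\frac d{d+2}\,c_\theta d^\theta .
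\]

Conversely, fix $h>0$. For large $d$, repeated use of Rogers' theorem gives successively finer partitions $\mathcal B_k$ of $B$, $k\ge0$, with at most $e^{qdhk}$ cells, each contained in a ball of radius $e^{-hk}$. Let $g_h(s)$ be defined as $g(s)$, with $r$ restricted to the multiples $hk$, and let $k(s)$ be the least minimizing $k$. Then $k(s)$ is non-increasing and vanishes for $s\ge1/f(h)$. Thus $\cA_t:=\mathcal B_{k(d^\theta t)}$ is a hierarchy. For any $\mu$, and $k=k(d^\theta t)$, we have $D(t)\le e^{-2hk}$. By Lemma \ref{lem:info},
\[
\E f(\iota_t)^2\le q^3d^{2\theta}f(hk)^2+C\,\mathbf 1_{\{k>0\}} .
\]
Therefore $\cQ(\mu)\le\frac12q^3d^\theta\int_0^\infty g_h\d s+C/f(h)$. The function $g_1$ is integrable, since it is at most $s^{-2}$ and is $O(\log^2s)$ near $0$. Also $g_h\downarrow g$ along $h=2^{-j}$. Letting $d\to\infty$, then $q\to1$ and $h\to0$, proves both limits.

If $\theta\ge1/2$, then $f^2$ is convex. The minimizer $r(s)$ in $g(s)$ exceeds $u>0$ exactly when $s<s(u):=\big(2e^{-2u}/(f^2)'(u)\big)^{1/2}$. By Fubini's theorem,
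\begin{align*}
\int_0^\infty f(r(s))^2\d s&=\int_0^\infty(f^2)'(u)\,s(u)\d u,\\
\int_0^\infty\frac{e^{-2r(s)}}{s^2}\d s&=\int_0^\infty\frac{2e^{-2u}}{s(u)}\d u .
\end{align*}
Both integrals equal $\int_0^\infty e^{-u}\sqrt{2(f^2)'(u)}\d u=2\theta^{1/2-\theta}\,\Gamma(\theta+\frac12)$.
\end{proof}

\section{Comparison with Gaussian optimal transport}\label{sec:gauss}

From now on $\theta=1/2$. Thus $\psi(r)=\sqrt{2|\log r|}$, and $\frac12\E f(\iota_t)^2$ is the entropy of the partition $\cA_t$.

\begin{proposition}\label{prop:lower}
$\cF(\mu)\le V(\mu)$ for every $\mu\in\prob(B)$.
\end{proposition}

\begin{proof}
Let $\eeta\in\boldsymbol S_T(\mu)$ have finite cost, so that $\mu_t$ is purely atomic for a.e. $t$. Couple $\gamma\sim\eeta$ with $G$ so that $\E\langle\gamma(0),G\rangle=\cF(\mu)$. Two Lipschitz curves have the same derivative at almost every time at which they coincide. Apply this to two independent copies of $\gamma$ and use Fubini's theorem. It follows that, for a.e. $t$, the velocity $\dot\gamma(t)$ is a.s. constant on each event $A=\{\gamma(t)=y\}$ of positive probability.

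For $a\in\R^d$, Jensen's inequality gives $e^{\langle a,\E[G|A]\rangle}\le e^{|a|^2/2}/\P(A)$. Hence $|\E[G|A]|\le\psi(\P(A))$. Since $|\dot\gamma|\le1$,
\[
\cF(\mu)=-\int_0^T\E\langle\dot\gamma(t),G\rangle\d t\le\int_0^T\Psi(\mu_t)\d t .\qedhere
\]
\end{proof}

\begin{definition}[Subgaussian measures and decompositions]
Let $\nu$ be a finitely supported probability measure and $s>0$. We call $\nu$ \emph{$s$-subgaussian} if
\[
|\bar\sigma-\bar\nu|^2\le2s^2\,\KL(\sigma|\nu)\qquad\text{for all probability measures }\sigma\ll\nu .
\]
A \emph{decomposition} of $\nu$ is a finite convex combination $\nu=\sum_ip_i\nu_i$ of probability measures, with all $p_i>0$.
\end{definition}

This is the dual form of the usual bound on the Laplace transform. By Pinsker's inequality, every finitely supported $\nu\in\prob(B)$ is $1$-subgaussian. The next lemma is the source of the sharp constant. As in \cite{PZ}, the Gaussian law enters through the relative entropy of its translates.

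\begin{lemma}[Strong concavity]\label{lem:concave}
If $\nu$ is $s$-subgaussian and $\nu=\sum_ip_i\nu_i$ is any decomposition, then
\[
\cF(\nu)\ge\sum_ip_i\cF(\nu_i)+\frac1{2s}\sum_ip_i|\bar\nu_i-\bar\nu|^2 .
\]
\end{lemma}

\begin{proof}
By Brenier's theorem \cite{Bre}, there is $b:\operatorname{supp}\nu\to\R$ such that the convex function $\varphi(y):=\max_{x\in\operatorname{supp}\nu}\{\langle x,y\rangle-b(x)\}$ satisfies $\nabla\varphi(G)\sim\nu$. Put $u(a):=\E\varphi(G+a)$. Then
\begin{equation}\label{eq:dual}
\cF(\nu)\ge\E\langle\nabla\varphi(G),G\rangle=\int b\d\nu+u(0).
\end{equation}
Let $\sigma_a$ be the law of $\nabla\varphi(G+a)$, so that $\nabla u(a)=\bar\sigma_a$. Relative entropy does not increase under push-forward, so $\KL(\sigma_a|\nu)\le|a|^2/2$. As $\nu$ is $s$-subgaussian, $|\nabla u(a)-\bar\nu|\le s|a|$. Integrating along a segment,
\[
u(a)\le u(0)+\langle a,\bar\nu\rangle+\tfrac s2|a|^2 .
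\]
For every $x\in\operatorname{supp}\nu$ and every $a$ we have $\langle x,G\rangle\le b(x)+\varphi(G+a)-\langle a,x\rangle$. Integrating against an optimal coupling of $\nu_i$ and $G$ gives
\[
\cF(\nu_i)\le\int b\d\nu_i+u(0)-\langle a,\bar\nu_i-\bar\nu\rangle+\tfrac s2|a|^2 .
\]
Choose $a=(\bar\nu_i-\bar\nu)/s$, average over $i$, and use \eqref{eq:dual}.
\end{proof}

The following lemma restates the classical optimality conditions of rate--distortion theory (cf. \cite{Bla}). Decompositions into concentrated measures at a controlled entropy cost are also central in \cite{Aus}.

\begin{lemma}\label{lem:decomp}
For every $s>0$, every finitely supported $\nu$ has a decomposition $\nu=\sum_ip_i\nu_i$ into $s$-subgaussian measures with
\[
\sum_ip_i\KL(\nu_i|\nu)\le\frac1{2s^2}\sum_ip_i|\bar\nu_i-\bar\nu|^2 .
\]
\end{lemma}

\begin{proof}
The function $\Phi(\sigma):=-H(\sigma)-|\bar\sigma|^2/(2s^2)$ is continuous on the simplex $\prob(\operatorname{supp}\nu)$. For any decomposition $\sigma=\sum_jp_j\sigma_j$,
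\begin{equation}\label{eq:Phi}
\sum_jp_j\Phi(\sigma_j)-\Phi(\sigma)=\sum_jp_j\Big(\KL(\sigma_j|\sigma)-\frac{|\bar\sigma_j-\bar\sigma|^2}{2s^2}\Big).
\end{equation}
The convex hull of the graph of $\Phi$ is compact, so some decomposition of $\nu$ minimizes $\sum_ip_i\Phi(\nu_i)$. Comparing it with the trivial decomposition gives the stated inequality.

Given $\sigma\ll\nu_i$ and small $\delta>0$, write $\nu_i=\delta\sigma+(1-\delta)\sigma_\delta$. Then $\KL(\sigma_\delta|\nu_i)=O(\delta^2)$. By minimality and \eqref{eq:Phi},
\[
0\le\delta\Big(\KL(\sigma|\nu_i)-\frac{|\bar\sigma-\bar\nu_i|^2}{2s^2}\Big)+O(\delta^2).
\]
Letting $\delta\to0$ shows that $\nu_i$ is $s$-subgaussian.
\end{proof}

The measures $\nu_i$ may overlap. To pass to partitions we use a version of the strong functional representation lemma of Li and El Gamal \cite{LEG}, and include their argument for completeness.

\begin{lemma}\label{lem:simulate}
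Given a decomposition $\nu=\sum_ip_i\nu_i$, let $\rho_i:=\mathrm d\nu_i/\mathrm d\nu$. There is a random map $\chi$ from $\operatorname{supp}\nu$ to the set of indices such that $\P(\chi(x)=i)=p_i\rho_i(x)$ and
\[
\E H(\chi_\sharp\nu)\le q\sum_ip_i\KL(\nu_i|\nu)+C .
\]
\end{lemma}

\begin{proof}
Let $E_i$ be independent standard exponential variables, and let $\chi(x)$ minimize $E_i/(p_i\rho_i(x))$. Since $\sum_ip_i\rho_i(x)=1$, the index $\chi(x)$ has the required law, and the minimum $S$ is a standard exponential variable independent of it. Given $\chi(x)=i$ and $S$, the variables $E_j-Sp_j\rho_j(x)$, $j\ne i$, are standard exponentials. So the event $E_j/p_j<E_i/p_i=S\rho_i(x)$ has conditional probability at most $p_jS\rho_i(x)$.

Order the indices by increasing $E_j/p_j$, and let $r(x)$ be the rank of $\chi(x)$. We have shown that $\E[r(x)\,|\,\chi(x)=i]\le1+\rho_i(x)$. By Jensen's inequality and $\log(1+\rho)\le\log\rho+1/\rho$,
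\[
\E\int\log r\d\nu\le\sum_ip_i\int\log(1+\rho_i)\d\nu_i\le\sum_ip_i\KL(\nu_i|\nu)+1 .
\]
Finally, Gibbs' inequality with weights proportional to $n^{-q}$ gives
\[
H(\chi_\sharp\nu)=H(r_\sharp\nu)\le q\int\log r\d\nu+\log\sum_{n\ge1}n^{-q}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:QF}
$\cQ(\mu)\preceq2\cF(\mu)$ for finitely supported $\mu\in\prob(B)$.
\end{proposition}

\begin{proof}
Fix $n\ge1$ and let $s_k:=q^{-k}$. We build a tree of measures indexed by words, starting from the $s_0$-subgaussian measure $\nu_\emptyset:=\mu$. For a word $y$ of length $k-1<n$, decompose $\nu_y=\sum_ip_{y,i}\nu_{yi}$ by Lemma \ref{lem:decomp} with $s=s_k$. Let $\chi_y$ be the corresponding random map from Lemma \ref{lem:simulate}. Take these maps independent of each other and of $X\sim\mu$, and denote their collection by $\omega$.

Define $Y_k:=\chi_{Y_{<k}}(X)$ recursively for $1\le k\le n$. By induction, the law of $X$ given $Y_{\le k}=y$ is $\nu_y$. Set $D_k:=\E|X-\E[X|Y_{\le k}]|^2$ for $0\le k\le n$, and $D_{n+1}:=0$.

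Apply Lemma \ref{lem:concave} at every vertex of the tree. At the leaves use the decomposition into Dirac masses, on which $\cF$ vanishes. Summing, we obtain
\begin{equation}\label{eq:telescope}
\sum_{k=0}^n\frac{D_k-D_{k+1}}{2s_k}\le\cF(\mu).
\end{equation}
The collection $\omega_k$ of the maps used at step $k$ is independent of $(X,Y_{<k})$. Hence Lemmas \ref{lem:decomp} and \ref{lem:simulate} give
\begin{equation}\label{eq:entropy}
H(Y_k|Y_{<k},\omega)\le H(Y_k|Y_{<k},\omega_k)\le q\,\frac{D_{k-1}-D_k}{2s_k^2}+C .
\end{equation}

For fixed $\omega$, each $Y_k$ is a function of $X$. Let $\cA_t^\omega$ be trivial for $t\ge1$, generated by $Y_{\le k}$ for $s_k\le t<s_{k-1}$ and $1\le k\le n$, and generated by $X$ for $t<s_n$. Attaching $B\setminus\operatorname{supp}\mu$ to a fixed atom makes $\cA^\omega$ a hierarchy.

Conditioning on $\omega$ does not increase the mean square error. So the average of $D(t)$ over $\omega$ is at most $\sum_{k\le n:\,s_k\le t}(D_k-D_{k+1})$. By \eqref{eq:telescope}, the average of $\frac12\int_0^\infty D(t)t^{-2}\d t$ is at most $\cF(\mu)$. By the chain rule, \eqref{eq:entropy} and \eqref{eq:telescope}, the average of $\int_0^\infty H(\cA^\omega_t)\d t$ is at most
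\[
\sum_{k=1}^ns_{k-1}H(Y_k|Y_{<k},\omega)+s_nH(\mu)\le q^3\cF(\mu)+C+s_nH(\mu).
\]
Letting $n\to\infty$, we conclude that $\cQ(\mu)\le(1+q^3)\cF(\mu)+C$.
\end{proof}

\begin{theorem}[Sharp Gaussian bounds]\label{thm:gauss}
Let $\psi(r)=\sqrt{2|\log r|}$. For every $\eps>0$ there is $C_\eps$ such that, for all $d$, all $\mu\in\prob(B)$ and all $T>1$,
\[
\cF(\mu)\le V(\mu)\le(2+\eps)\cF(\mu)+C_\eps,\qquad V(\mu)\le V_T(\mu)\le\frac T{T-1}V(\mu).
\]
There are sequences of measures, in growing dimension and with $\cF\to\infty$, along which $V/\cF$ tends to $1$ and to $2$, respectively.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:lower}, and the bounds on $V_T$ are in Lemma \ref{lem:horizon}. By that lemma and Propositions \ref{prop:VQ} and \ref{prop:QF}, there are $T_\eps$ and $C_\eps$ such that $V_{T_\eps}(\mu)\le(2+\eps)\cF(\mu)+C_\eps$ for all finitely supported $\mu$. This extends to $\prob(B)$ because $V_{T_\eps}$ is l.s.c. and $\cF$ is continuous.

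The first measures of Example \ref{example} give the ratio $1$. For the uniform measures, $\cF(\upsilon_d)\le\sqrt d$, while $V(\upsilon_d)\sim2\sqrt d$ by Theorem \ref{thm:ball}. The upper bound just proved then forces $\cF(\upsilon_d)\sim\sqrt d$, which gives the ratio $2$.
\end{proof}

\section{The sharp constant in generic chaining}\label{sec:chaining}

With $\theta=1/2$, Definition \ref{def:chains} reads
\[
\cC^*_\lambda(K)=\inf_{\NN}\ \sup_{x\in K}\ \inf_{N_n\ni y_n\to x}\ \sum_{n\ge1}\sqrt{2\lambda^n}\,|y_n-y_{n-1}| .
\]
The weight $\sqrt{2\lambda^n}$ is the union bound threshold for $e^{\lambda^n}$ standard Gaussian variables. So $\cC^*_\lambda(K)$ is the leading term of the generic chaining bound for $w(K)$, with no constant discarded. The customary choice is $\lambda=2$.

It remains to pass from averages over $\mu$ to a supremum over $K$. Minimax arguments for this purpose go back to Fernique (cf. \cite{Tal21,Liu}). Here such an argument gives a random admissible sequence, and we must remove the randomness without losing the constant. We use Sudakov's inequality (cf. \cite[Theorem 3.18]{LT}): every compact $K$ contains a $\delta$-net $K'$ with $\log|K'|\le c\,w(K)^2/\delta^2$, where $c$ is an absolute constant.

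\begin{proposition}\label{prop:uniform}
$\cC^*_\lambda(K)\preceq2\lambda\,w(K)$.
\end{proposition}

\begin{proof}
Assume first that $K$ is finite. Write $w:=w(K)$ and $U:=\sup_{\mu\in\prob(K)}\cC_\lambda(\mu)$. By Theorems \ref{thm:static} and \ref{thm:gauss},
\begin{equation}\label{eq:U}
U\preceq2\sqrt\lambda\,w .
\end{equation}

\emph{Step 1: a random sequence.}
Consider the convex hull in $\R^K$ of those functions $c_{\NN}$ that are finite on $K$. If it missed $(-\infty,U+1)^K$, separation would give $\mu\in\prob(K)$ with $\int c_{\NN}\d\mu\ge U+1$ for all such $\NN$. Mixing $\mu$ with a small amount of the uniform measure would then give $\mu'$ of full support with $\cC_\lambda(\mu')>U$, a contradiction. So there is a random admissible sequence $\NN$, with finitely many values, such that $\E c_{\NN}(x)\le U+1$ for all $x\in K$.

\emph{Step 2: blocks of levels.}
Let $\Lambda:=(1-\lambda^{-1/2})^{-1}$ and choose an integer $m$ with $m+2\Lambda\le qm$. For $n\ge0$, let $b_n(x,\NN)$ be the minimum over $y_i\in N_i$, $n\le i\le n+m$, of
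\[
a_{n+1}|x-y_n|+\sum_{i=n+1}^{n+m}a_i|y_i-y_{i-1}|+a_{n+m+1}|x-y_{n+m}| .
\]
Both $b_n(\cdot,\NN)$ and $\beta_n:=\E b_n(\cdot,\NN)$ are $2a_{n+m+1}$-Lipschitz. An optimal chain for $x$ satisfies
\[
\sum_{n\ge0}a_{n+1}|x-y_n|\le\sum_{i\ge1}|y_i-y_{i-1}|\sum_{n<i}a_{n+1}\le\Lambda\,c_{\NN}(x).
\]
Using this chain in every block gives $\sum_nb_n(x,\NN)\le(m+2\Lambda)c_{\NN}(x)$. Therefore
\begin{equation}\label{eq:beta}
\sum_{n\ge0}\beta_n(x)\le qm(U+1)\qquad\text{for all }x\in K .
\end{equation}

\emph{Step 3: few samples suffice for each block.}
Put $\eps_n:=2^{-n}(w+1)$. By Sudakov's inequality, $K$ contains an $(\eps_n/a_{n+m+1})$-net $K_n$ with $\log|K_n|\le C8^n$. By Markov's inequality, $\P(b_n(x,\NN)>q\beta_n(x))\le1/q$ for each $x$. Take $\lfloor\log|K_n|/\log q\rfloor+1$ independent copies of $\NN$. With positive probability, every $x\in K_n$ satisfies $b_n(x,\NN)\le q\beta_n(x)$ for one of them. By the Lipschitz bounds, we obtain a deterministic family $\mathscr N_n$ of at most $C8^n$ admissible sequences with
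\begin{equation}\label{eq:sample}
\min_{\NN\in\mathscr N_n}b_n(x,\NN)\le q\beta_n(x)+6\eps_n\qquad\text{for all }x\in K .
\end{equation}
Let $N_i'$ be the union of the $i$-th sets of all the sequences in $\mathscr N_0,\dots,\mathscr N_i$. Then $\log|N_i'|\le\lambda^i+C(i+1)$. Choose $n_0=n_0(q,\lambda)$ such that $12\cdot2^{-n_0}\le q-1$ and $\log|N'_i|\le\lambda^{i+1}$ for $i>n_0$. Set $N''_{i+1}:=N_i'$ for $i>n_0$, and $N_i'':=\{0\}$ for $i\le n_0+1$. The sequence $\NN''$ is admissible.

\emph{Step 4: concatenation.}
Fix $x\in K$. By \eqref{eq:beta}, some $j\in\{n_0,\dots,n_0+m-1\}$ satisfies $\sum_{k\ge0}\beta_{j+km}(x)\le q(U+1)$. Put $y_i':=0$ for $i\le j$. For each $n=j+km$, choose points $y_n,\dots,y_{n+m}$ attaining the minimum in \eqref{eq:sample}, and put $y_i':=y_i\in N_i'$ for $n<i\le n+m$. The first link of this block satisfies
\[
|y'_{n+1}-y'_n|\le|y_{n+1}-y_n|+|y_n-x|+|x-y_n'| .
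\]
After multiplication by $a_{n+1}$, the first two terms on the right are part of $b_n$. The third is the last term of the previous block, or is at most $a_{j+1}\le C$ if $k=0$. Thus
\[
\sum_{i\ge1}a_i|y_i'-y'_{i-1}|\le q^2(U+1)+(q-1)(w+1)+C .
\]
So $(y_i')$ converges. Its limit is $x$, since $a_{n+1}|x-y_n'|$ is bounded along $n=j+km$. Shifting the indices by one gives a chain of $\NN''$ and multiplies the cost by $\sqrt\lambda$. Hence
\[
\cC_\lambda^*(K)\le\sqrt\lambda\,\big(q^2U+(q-1)w\big)+C,
\]
and \eqref{eq:U} proves the claim for finite $K$.

\emph{Step 5: compact sets.}
Take increasing finite sets $K^j\subseteq K$ with dense union. It suffices to show that $\cC^*_\lambda(K)\le A$ whenever there are admissible $\NN^j$ with $c_{\NN^j}\le A$ on $K^j$. Along a subsequence, each $N_n^j$ converges in the Hausdorff distance, and the limits form an admissible sequence $\NN$. Given $x\in K$, choose $x^j\in K^j$ tending to $x$, together with optimal chains. Along a further subsequence these converge termwise to a chain of $\NN$. By Fatou's lemma its cost is at most $A$, and by \eqref{eq:tail} its limit is $x$.
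\end{proof}

\begin{theorem}[Sharp generic chaining]\label{thm:chaining}
Let $\theta=1/2$, $\lambda\in(1,2]$ and $\eps>0$. There is $C=C(\eps,\lambda)$ such that, for all $d$ and all non-empty compact $K\subseteq B$,
\[
(1-\eps)\,w(K)-C\le\cC^*_\lambda(K)\le(2\lambda+\eps)\,w(K)+C .
\]
Moreover, $\liminf_{d\to\infty}\cC_\lambda^*(B)/w(B)\ge2$ for every $\lambda\in(1,2]$. Consequently, with $K$ ranging over compact subsets of the unit balls of all dimensions,
\[
\inf_{1<\lambda\le2}\ \limsup_{w(K)\to\infty}\frac{\cC^*_\lambda(K)}{w(K)}=2 .
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:uniform}. For $\mu\in\prob(K)$, Proposition \ref{prop:lower} and Theorem \ref{thm:static} give
\[
\cF(\mu)\le V(\mu)\preceq\cC_\lambda(\mu)\le\cC^*_\lambda(K).
\]
Maximizing over $\mu$ proves the lower bound. For $K=B$ take $\mu=\upsilon_d$, and use $V(\upsilon_d)\sim2\sqrt d$ and $w(B)=\E|G|\sim\sqrt d$.
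\end{proof}

The classical majorizing measure theorem is contained in Theorem \ref{thm:chaining}. Indeed, if $0\in K$ and $\operatorname{diam}K=1$, then $w(K)\ge1/\sqrt{2\pi}$, so the additive constant can be absorbed. For $\lambda=2$, the estimate in Step 2 bounds Talagrand's sum $\sum_n2^{n/2}\operatorname{dist}(x,N_n)$ by a universal multiple of $c_{\NN}(x)$.

\end{document}
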